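# Pseudoforest deletion and bounds on the number of max-product assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

On a graph with cycles, the max-product algorithm can have many fixed points, and they can propose different estimates of the *maximum a posteriori* (MAP) configuration. We ask how many different estimates one distribution on a given graph can produce. The answer is governed by the smallest number $\tau$ of nodes whose deletion leaves at most one cycle per component. For variables with $m$ states, the known tree-plus-cycle optimality of max-product implies that a generic distribution has at most $m^{\tau}$ max-product assignments. We prove a converse on every graph. First, once $m$ exceeds a threshold depending only on $\epsilon$, some distribution has at least $m^{(1/2-\epsilon)\tau}$ assignments. Next, a bound $m^{c\tau}$ with an absolute constant $c>0$ holds for all $m\ge2$, and ferromagnetic Ising models suffice when $m=2$. All of these assignments come from attracting fixed points and survive small changes to the distribution. Finally, we show that the constant $1/2$ is optimal. For large $m$, we also obtain the exact exponent per node on grids and on random regular graphs.

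**Keywords:** MAP estimation; max-product; min-sum; fixed points; graphical models; pseudoforest deletion; graph covers; codes on graphs

## 1 Introduction

Many problems in decoding, image analysis and statistical physics amount to finding the most likely configuration of a Markov random field. The max-product algorithm solves this problem exactly on trees (Pearl, 1988), and it is widely used as a heuristic on graphs with cycles. There its output can depend on the initial messages. Any fixed point whose single-node pseudo-max-marginals have unique maximizers proposes a configuration, which Wainwright et al. (2002) call a *max-product assignment*.

Earlier analysis concerns the quality of one such assignment. Weiss (2000) showed that it is exact on a graph with a single cycle. Weiss and Freeman (2001) showed that on any graph it cannot be improved by changing a set of nodes that induces at most one cycle per component. Wainwright et al. (2002) extended this property to arbitrary subgraphs of that form, and deduced that an incorrect assignment lies at a Hamming distance from the MAP configuration that grows with the girth. Sanghavi et al. (2009) gave incorrect fixed points for independent set problems, and Vinyals et al. (2010) bounded the worst-case quality of an assignment.

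Counting has been studied for the sum-product algorithm. Knoll et al. (2018) enumerated fixed points numerically. Watanabe (2026a,b) found the generic number of complex fixed points of a binary model, and proved that it bounds the number of positive ones. These results do not say how many attracting fixed points a given graph can actually support.

This paper considers all the max-product assignments of one distribution together. Let $A(G,m)$ be the largest number of them for a generic distribution with $m$ states per node on the graph $G$. Let $\tau(G)$ be the smallest number of nodes whose deletion leaves at most one cycle per component. The optimality results above give $A(G,m)\le m^{\tau(G)}$.

The obvious lower bound comes from disjoint connected subgraphs with two cycles each. As in the theorem of Erdős and Pósa (1965), this loses a logarithm in the exponent. A cubic graph with $N$ nodes and logarithmic girth has $\tau\ge N/4$, but only $O(N/\log N)$ disjoint cycles. It is therefore conceivable that large girth keeps the number of assignments subexponential. We show that it does not. For every graph,

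$$m^{c\,\tau(G)}\le A(G,m)\le m^{\tau(G)}\quad(m\ge2),\qquad A(G,m)\ge m^{(1/2-\epsilon)\tau(G)}\quad(m\ge m_0(\epsilon)),$$

and for no fixed $m$ can $1/2$ be replaced by a larger constant.

The closest analog that we know is the bound of Mazumdar (2015), which places the storage capacity of a graph between its matching and vertex cover numbers. A storage code need only recover single nodes, by arbitrary rules, and disjoint edges already give that lower bound. Here the rules must come from pairwise compatibility functions, they must resist changes on arbitrarily large trees, and disjoint pieces do not suffice. Exponentially many stable states are also known in specially designed Hopfield networks (e.g., Chaudhuri and Fiete, 2019), whereas our graph is prescribed.

Section 2 gives background and the upper bound. Section 3 gives a condition under which a configuration belongs to an attracting fixed point. The lower bounds are proved in Section 4, and Section 5 treats random regular graphs and the optimality of the constant.

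## 2 Background

This section fixes notation and derives the upper bound from known properties of max-product.

### 2.1 Graph-theoretic basics

Unless stated otherwise, $G=(V,E)$ is a finite simple graph with $N$ nodes. We write $\Gamma(s)$ for the neighbors of $s$, and $d_H(s)$ for its degree in a subgraph $H$. A *pseudoforest* is a graph with at most one cycle per component. A *deletion set* is a set $D$ of nodes such that $G-D$ is a pseudoforest, and $\tau(G)$ is the smallest size of one. The *excess* of $H$ is

$$\operatorname{ex}(H)=|E(H)|-|V(H)|=\tfrac12\sum_{s\in V(H)}\big(d_H(s)-2\big).\tag{1}$$

A *core* is a graph, possibly empty, in which all degrees are at least two and no component is a cycle. A union of cores is a core. The largest core in a graph is found by repeatedly deleting nodes of degree at most one, and then deleting the components that are cycles. These steps never lower the excess. A *bicycle* is a connected core of excess one; by (1), its degrees are at most four. A graph is a pseudoforest if and only if it contains no bicycle.

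The *branch nodes* of a core are those of degree at least three. Its edges split into *threads*, which are paths or cycles that begin and end at branch nodes and whose inner nodes have degree two. A thread whose two ends coincide is a *loop*.

A *cover* of $G$ is a graph with a homomorphism onto $G$ that is bijective on the edges at each node. The *universal cover* $\widetilde G$ has one tree above each component of $G$; it is the fully unrolled computation tree. Configurations, compatibility functions and messages all lift to covers.

### 2.2 Max-product fixed points and assignments

A positive pairwise Markov random field with state space $\mathcal X$, where $|\mathcal X|=m$, has the form

$$p(\mathbf x)\propto e^{-\mathcal E(\mathbf x)},\qquad \mathcal E(\mathbf x)=\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t).$$

We call the functions $\theta$ *penalties*. In the negative log domain, the parallel max-product update is

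$$\Phi(h)_{ts}(a)=\min_{a'}\Big\{\theta_{st}(a,a')+\theta_t(a')+\sum_{u\in\Gamma(t)\setminus s}h_{ut}(a')\Big\},$$

where each message is taken up to an additive constant. At a fixed point, the negative logarithms of the pseudo-max-marginals are

$$\nu_s=\theta_s+\sum_{t\in\Gamma(s)}h_{ts},\qquad \nu_{st}=\theta_{st}+(\nu_s-h_{ts})+(\nu_t-h_{st}).$$

We shift each of them to have minimum zero. The fixed point equations then read $\min_{a'}\nu_{st}(a,a')=\nu_s(a)$, and cancelling the messages gives

$$\mathcal E=\text{const}+\sum_s\nu_s+\sum_{(s,t)}(\nu_{st}-\nu_s-\nu_t).\tag{2}$$

A configuration $\mathbf x$ is a *max-product assignment* if, at some fixed point, $x_s$ is the unique minimizer of $\nu_s$ for every $s$. This is Assumption 1 of Wainwright et al. (2002). The next lemma is essentially their Corollary 1, due originally to Weiss and Freeman (2001). We include the proof because we also need the strict inequality.

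**Lemma 1 (Local optimality).** *Let $\mathbf x$ be a max-product assignment, and let $\mathbf y$ differ from it exactly on $S\ne\emptyset$. If $S$ induces a pseudoforest, then $\mathcal E(\mathbf y)\ge\mathcal E(\mathbf x)$. If $S$ induces a forest, the inequality is strict. The same holds for changes of the lift of $\mathbf x$ on a finite subset of any cover.*

*Proof.* We have $\nu_{st}\ge\max(\nu_s,\nu_t)$, so the only possible zero of $\nu_{st}$ is $(x_s,x_t)$. Hence all node and edge terms of (2) vanish at $\mathbf x$. At $\mathbf y$, each edge term is at least $-\min(\nu_s(y_s),\nu_t(y_t))$, which is zero unless both ends lie in $S$.

The edges of a pseudoforest can be assigned to distinct endpoints, so the node terms pay for the edge terms. In a forest some node is left unassigned, and its term is positive. The lifted messages form a fixed point on any cover, so the same calculation applies there. □

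Call $p$ *generic* if no two configurations have the same probability. This holds outside a finite union of hyperplanes in the space of penalties. Let $A(G,m)$ be the largest number of max-product assignments of a generic distribution on $G$ with $m$ states. At most one of these assignments is the MAP configuration.

**Proposition 1 (Upper bound).** $A(G,m)\le m^{\tau(G)}$.

*Proof.* Suppose two assignments agree on a deletion set. Applying Lemma 1 to each shows that they have the same probability, so they coincide. □

## 3 Stable configurations

To prove lower bounds, we need a way to recognize assignments without solving the fixed point equations. We use a Peierls condition on the computation tree, in the spirit of the deviation analysis of Wiberg (1996).

A *perturbation* of $\mathbf x$ is a configuration $\mathbf y$ on $\widetilde G$ that differs from the lift of $\mathbf x$ on a finite set $S(\mathbf y)$. Its *cost* $C(\mathbf y)$ is the resulting total change in the penalties. We call $\mathbf x$ *stable* if there is a $\delta>0$ such that

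$$C(\mathbf y)\ge\delta\,|S(\mathbf y)|\qquad\text{for all perturbations }\mathbf y.\tag{3}$$

The cost is additive over the components of $S(\mathbf y)$, so it suffices to check connected sets.

**Proposition 2 (Properties of stable configurations).** *Let $\mathbf x$ be stable.*

*(a) It remains stable under all sufficiently small changes of the penalties.*

*(b) It is the max-product assignment of a fixed point $h^*$, which the parallel updates reach in finitely many steps from all nearby messages.*

*(c) For all large $\beta$, the sum-product algorithm for the distribution proportional to $p^\beta$ has an attracting fixed point $M_\beta$, with $-\beta^{-1}\log M_\beta\to h^*$ up to additive constants.*

*Proof.* See Appendix A. □

Let $R(G,m)$ be the largest number of stable configurations of a model on $G$ with $m$ states. A small change makes any model generic, so parts (a) and (b) give

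$$R(G,m)\le A(G,m).\tag{4}$$

In constructions, we allow the number of states to vary from node to node.

**Lemma 2 (Superposition).** *For $i=1,\dots,k$, suppose that a subgraph $H_i$ of $G$ carries a model with $m_i(s)$ states at node $s$ and with $R_i$ stable configurations. Put $m_i(s)=1$ for $s\notin V(H_i)$. If $\prod_i m_i(s)\le m$ for all $s$, then $R(G,m)\ge\prod_iR_i$.*

*Proof.* Let the state of a node be the tuple of its states in the given models, and add the penalties. The part of $\widetilde G$ above $H_i$ is a disjoint union of universal covers of components of $H_i$. The cost of a perturbation is therefore the sum of the costs of its coordinates. Every changed node is changed in some coordinate, so tuples of stable configurations are stable.

To reach exactly $m$ states, add duplicates of an existing state, each with an extra node penalty of one. Then (3) holds with $\min(\delta,1)$ in place of $\delta$. □

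**Example 1 (Bicycles).** On a bicycle, take $\theta_s=0$, and let $\theta_{st}$ be one when $x_s\ne x_t$ and zero otherwise. Perturb a constant configuration on a connected set $S$. The cost is at least the number of edges leaving $S$, which is $2+\sum_{u\in S}(d(u)-2)$. Threads have bounded length, so this is at least a fixed multiple of $|S|$. Thus all $m$ constant configurations are stable. Since a bicycle has $\tau=1$, Proposition 1 holds with equality on disjoint unions of bicycles. □

## 4 Lower bounds on graphs with cycles

We first build a code of stable configurations on any core of bounded degree. We then pack overlapping cores into an arbitrary graph and superpose their codes. This requires many states, so the last subsection gives a separate construction for binary variables.

### 4.1 Stable codes on a core

Define the *load* of a node in a core $H$ by

$$\ell_H(s)=\begin{cases}d_H(s)-2&\text{if some loop ends at }s,\\ d_H(s)-1&\text{otherwise.}\end{cases}$$

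Every node of $H$ has load at least one. We put $\ell_H(s)=0$ for nodes outside $H$.

A natural candidate is the cycle code, with a symbol on each thread and a parity check at each branch node. However, its codewords can differ on a single cycle, and by Lemma 1 two such words cannot both be assignments of a generic distribution. We repair this by using polynomials as symbols, and forcing a polynomial to acquire a new zero on each thread that it crosses. The result is a code of the general type introduced by Tanner (1981).

**Proposition 3 (Stable codes).** *For all integers $\Delta\ge3$ and $b\ge4$, there is a prime $q$ with the following property. Every core $H$ of maximum degree at most $\Delta$ carries a model with $q^{b\,\ell_H(s)}$ states at node $s$ and at least $q^{(b-3)\operatorname{ex}(H)}$ stable configurations.*

*Proof.* **Symbols.** The group $SL_2(\mathbb Z)$ contains free groups of every finite rank. Fix $2\Delta$ free generators. A nonempty reduced word $w$ in them is not $\pm I$, so it has at most two eigendirections. Choose $z\in\mathbb Z^2$ with $\det(z,wz)\ne0$ for all such words of length at most $b$. Let $q$ be a prime dividing none of these determinants.

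Let $\mathcal P$ be the space of homogeneous polynomials of degree $b$ in two variables over $\mathbb F_q$. Let $\mathcal P_0$ be the subspace of those vanishing at $z$. These spaces have dimensions $b+1$ and $b$. If $w_1\cdots w_b$ is a reduced word, then the $b+1$ vectors

$$z,\quad w_1z,\quad w_1w_2z,\quad\dots,\quad w_1\cdots w_bz\tag{5}$$

are pairwise independent modulo $q$. Hence no nonzero element of $\mathcal P$ vanishes at all of them.

**The model.** At each node where a loop ends, *mark* one such loop. On each unmarked thread choose one directed edge $(s,t)$, assign it a generator $g_{st}$, and put $g_{ts}=g_{st}^{-1}$. Distinct threads with a common end must receive different generators; a greedy choice achieves this. On all other edges put $g_{st}=I$.

A state of $s$ is a tuple $(f_{st})$ of elements of $\mathcal P_0$, one for each neighbor $t$ in $H$, subject to the following conditions:

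- If $s$ has degree two, its two entries are equal.
- If a marked loop ends at $s$ through the neighbors $t$ and $u$, then $f_{st}=f_{su}=\sum_{v\ne t,u}f_{sv}$.
- At every other branch node, $\sum_tf_{st}=0$.

The states of $s$ form a vector space of dimension $b\,\ell_H(s)$. An edge is *satisfied* if $f_{ts}=f_{st}\circ g_{st}$, and *violated* otherwise. Violated edges have penalty one, and there are no other penalties. A *codeword* is a configuration with no violated edge.

**Counting codewords.** Suppose there are $n$ branch nodes, $e$ threads and $e_0$ marked loops. Then $\operatorname{ex}(H)=e-n$, and $2e\ge3n$ gives $e\le3\operatorname{ex}(H)$. The states of the branch nodes range over a space of dimension $b(2e-n-e_0)$.

Such states always extend over a marked loop. On an unmarked thread, the inner nodes on each side of the chosen edge copy the polynomial at that end, and the chosen edge imposes $b+1$ linear equations. So the code has dimension at least

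$$b(2e-n-e_0)-(b+1)(e-e_0)\ \ge\ b\operatorname{ex}(H)-e\ \ge\ (b-3)\operatorname{ex}(H).$$

**Stability.** By linearity, it suffices to consider a perturbation of the zero codeword, supported on a set $S$. The satisfied edges that carry nonzero polynomials have both ends in $S$, and they divide $S$ into trees. Fix one such tree $K$. Form $K^+$ by attaching a new leaf to $u\in K$ for each violated edge $(u,v)$ with $f_{uv}\ne0$.

The degree of $u$ in $K^+$ is the number of nonzero entries of its state, which is at least two. It is at least three if $u$ is a branch node with nonzero entries on its marked loop. If $K^+$ has $\lambda$ leaves, it is thus a union of fewer than $2\lambda$ paths whose inner nodes have degree two in $K^+$.

The inner nodes of such a path project to a non-backtracking walk in $H$. This walk cannot use an edge of a marked loop at a branch node. So it either stays among the inner nodes of one marked loop, or it uses only unmarked threads.

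In the second case, let $w_1,w_2,\dots$ be the non-identity matrices that it crosses. Two successive ones come either from distinct threads with a common end, or from one loop traversed twice in the same direction. Hence they form a reduced word. Let $f\ne0$ be the polynomial with which the walk starts. After $j$ crossings it carries $\pm f\circ(w_1\cdots w_j)$, which lies in $\mathcal P_0$. By (5), there are fewer than $b$ crossings.

In both cases the walk has at most $(b+1)|V(H)|$ edges. Therefore $|K|\le\kappa\lambda$, where $\kappa$ depends only on $H$ and $b$. Each violated edge supplies at most two leaves in total. The cost is thus at least $|S|/(2\kappa)$. □

**Corollary 1 (Bounded degree).** *For $d\ge3$, $\epsilon\in(0,1)$ and $m\ge m_0(d,\epsilon)$, every graph of maximum degree at most $d$ satisfies*
$$R(G,m)\ge m^{(1-\epsilon)\operatorname{ex}(G)/(d-1)}.$$

*Proof.* Apply Proposition 3 to the largest core of $G$, whose loads are at most $d-1$. By Lemma 2, we can superpose $j$ copies of the model, where $q^{b(d-1)j}\le m<q^{b(d-1)(j+1)}$. This gives the bound with $(1-3/b)\,j/(j+1)$ in place of $1-\epsilon$. Choose $b$ large, and then $m$ large. □

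**Example 2 (Grids).** The $\sqrt N\times\sqrt N$ grid has maximum degree four and excess $N-2\sqrt N$. Deleting the nodes whose coordinate sum lies in one residue class modulo three leaves only paths, so $\tau\le N/3$. Hence, for $m\ge m_0(\epsilon)$ and grids of every size,
$$m^{(1-\epsilon)(N-2\sqrt N)/3}\le A(G,m)\le m^{N/3}.$$
On grids, the exponent given by tree-plus-cycle optimality is asymptotically exact. □

### 4.2 Packing cores into a graph

We first reduce to bounded degree, by a maximality argument like that of Simonovits (1967).

**Lemma 3.** *For $\Delta\ge6$, let $H$ be maximal among the cores in $G$ of maximum degree at most $\Delta$. Let $B$ be the set of nodes with $d_H(s)\ge\Delta-3$. Every deletion set of $H$ that contains $B$ is a deletion set of $G$.*

*Proof.* Suppose that a bicycle $Q$ in $G$ avoids such a set. Since $Q$ avoids $B$, the core $H\cup Q$ has maximum degree at most $\Delta$. Maximality gives $Q\subseteq H$, a contradiction. □

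The next two proofs adapt the local-ratio analysis of factor-two approximation algorithms for node deletion (Bafna et al., 1999; Fujito, 1999); see Chandrasekaran et al. (2023) for the pseudoforest case. We need integer multiplicities and a degree bound independent of $G$. Call a node $s$ of a deletion set $D$ *redundant* if $D\setminus\{s\}$ is still a deletion set.

**Lemma 4.** *If $D$ is a deletion set of a core $H$ and has $r$ redundant nodes, then $\sum_{s\in D}\ell_H(s)\le2\operatorname{ex}(H)+r$.*

*Proof.* Let $D'$ consist of the nodes of $D$ that are neither redundant nor the end of a loop. By (1), it suffices to show that $|D'|\le\sum_{u\notin D}(d_H(u)-2)$.

Let a component $K$ of $H-D$ send $e_K$ edges to $D$. Its contribution to this sum is nonnegative. It equals $e_K$ if $K$ has a cycle, and $e_K-2$ if $K$ is a tree.

Each $s\in D'$ has an edge to a component with a cycle, or two edges to one tree component. Otherwise, restoring $s$ would merely join some trees into a larger tree. Charge $s$ to such a component.

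A component with a cycle is charged at most $e_K$ times. If a tree $K$ is charged by $s$, then $e_K\ge3$. Indeed, $e_K=2$ would force all nodes of $K$ to have degree two, so that a loop would end at $s$. The tree is therefore charged at most $\lfloor e_K/2\rfloor\le e_K-2$ times. □

**Proposition 4 (Packing).** *For every graph $G$ and integer $\Delta\ge7$, there are cores $H_1,\dots,H_k$ in $G$, of maximum degree at most $\Delta$, such that*
$$\sum_i\ell_{H_i}(s)\le\Delta^2\ \text{ for all }s,\qquad\sum_i\operatorname{ex}(H_i)\ge\tfrac12(\Delta^2-6\Delta)\,\tau(G).$$

*Proof.* Take $H$ and $B$ from Lemma 3. We choose one core per round, and call a node *full* once its accumulated load reaches $\Delta^2-5\Delta$. Begin with $H_1=\dots=H_\Delta=H$. After these rounds, all nodes of $B$ are full and no load exceeds $\Delta^2$.

In each later round, let $H_i$ be the largest core in $H$ that avoids the full nodes, and stop when it is empty. Each such round raises the load of a node that is not full, so the process ends. Loads stay below $\Delta^2$. At the end, the full nodes form a deletion set of $H$.

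Now examine the full nodes outside $B$, in the reverse of the order in which they became full. Discard a node if it is redundant when examined. The remaining set $D$ contains $B$ and is a deletion set of $H$. By Lemma 3, $|D|\ge\tau(G)$.

We claim that a node $s\in D\setminus B$ lying in $H_i$ is not redundant in the deletion set $D\cap V(H_i)$ of $H_i$. When $s$ was examined, some bicycle $Q\subseteq H$ avoided all the other nodes then retained. For $i\le\Delta$, we have $Q\subseteq H_i$ trivially. For $i>\Delta$, the node $s$ was not full at the start of round $i$. All nodes that were full at that time were therefore still retained, and again $Q\subseteq H_i$. This proves the claim.

Nodes of $B$ occur only in the first $\Delta$ cores. Summing Lemma 4 over the cores gives
$$(\Delta^2-5\Delta)|D|\le\sum_i\sum_{s\in D}\ell_{H_i}(s)\le2\sum_i\operatorname{ex}(H_i)+\Delta|B|.$$
Since $|B|\le|D|$, the result follows. □

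**Theorem 1 (Large state spaces).** *For every $\epsilon>0$ there is an $m_0$ such that, for all $m\ge m_0$ and all graphs $G$,*
$$m^{(1/2-\epsilon)\tau(G)}\le R(G,m)\le A(G,m)\le m^{\tau(G)}.$$

*Proof.* Only the first inequality remains. Place the model of Proposition 3 on each core of Proposition 4. Together they use at most $q^{b\Delta^2}$ states per node. Superpose $j$ copies of this collection, where $q^{b\Delta^2j}\le m<q^{b\Delta^2(j+1)}$. Lemma 2 gives
$$\log_mR(G,m)\ge\frac12\Big(1-\frac3b\Big)\Big(1-\frac6\Delta\Big)\frac j{j+1}\,\tau(G).$$
Choose $b$ and $\Delta$ large. This fixes $q$ independently of $G$, and $j\to\infty$ as $m\to\infty$. □

### 4.3 Binary variables

A *ferromagnetic Ising model* has states $\pm1$, arbitrary node penalties, and a nonnegative penalty on each edge whose ends disagree. Our plan is to make whole subtrees behave as single spins of large degree.

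A *block system* consists of disjoint subtrees $T_v$ of $G$, called *blocks*, and a set $F$ of edges joining distinct blocks. Some blocks are *pinned* to prescribed signs. Given a sign $\sigma_v$ for each block, the *margin* of $v$ is $\sum\sigma_v\sigma_w$, summed over the edges of $F$ from $T_v$ to other blocks $T_w$. The vector $\sigma$ is *admissible* if it respects the pins and every unpinned block has margin at least three.

**Lemma 5.** *The subgraph formed by the blocks and $F$ carries a ferromagnetic Ising model in which every admissible vector, extended as a constant on each block, is stable.*

*Proof.* Put $\Lambda=|F|+3$. Charge $1$ for a disagreement on $F$, and $\Lambda$ for a disagreement within a block. Charge $\Lambda$ for each node of a pinned block that has the wrong sign.

Flip a finite connected set $S$ in the universal cover. If $S$ meets $k$ copies of blocks, then it contains exactly $k-1$ copies of edges of $F$. An edge of $F$ with exactly one end in $S$ changes its penalty by $\sigma_v\sigma_w$. So the edges of $F$ cost at least the sum of $\sigma_v\sigma_w$ over all their ends in $S$, minus $2(k-1)$.

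An unpinned block contained in $S$ contributes at least $3$ to that sum. Any other block meeting $S$ contributes at least $-|F|$, and it also incurs a penalty of at least $\Lambda$. The total cost is at least $3k-2(k-1)>k\ge|S|/N$. □

**Lemma 6.** *There are an integer $r\ge2$ and a constant $\gamma>0$ with the following property. Let $W$ be a graph with $k$ nodes, girth at least five, and degrees between $r-1$ and $36r$. With the nodes of $W$ as blocks, some choice of $F\subseteq E(W)$ and of pins has at least $2^{\gamma k}$ admissible vectors.*

*Proof.* See Appendix B. □

**Theorem 2 (All state spaces).** *There is an absolute constant $c_0>0$ such that every graph $G$ carries a ferromagnetic Ising model with at least $2^{c_0\tau(G)}$ stable configurations. Consequently, $A(G,m)\ge m^{c_0\tau(G)/2}$ for all $m\ge2$.*

*Proof.* The second statement follows from the first by superposing $\lfloor\log_2m\rfloor$ copies.

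Let $R^+(H)$ be the largest number of stable configurations of a ferromagnetic Ising model on $H$. The construction of Lemma 2 preserves this class of models when the subgraphs are node-disjoint. Thus $R^+$ is monotone, and it is supermultiplicative over node-disjoint subgraphs.

By Lemma 3 with $\Delta=6$, the graph $G$ contains a core $H$ of maximum degree at most six whose branch nodes form a deletion set of $G$. By (1), $\operatorname{ex}(H)\ge\tau(G)/2$. It therefore suffices to prove that every core of maximum degree at most six satisfies
$$R^+(H)\ge2^{c_1\operatorname{ex}(H)},\qquad c_1=\min\Big\{\frac1{4L+1},\frac{\gamma}{12r}\Big\},\quad L=42r.$$
We use induction on the number of nodes; the empty core is trivial.

Suppose first that some bicycle $Q$ contains at most $L$ branch nodes of $H$. At most $4L$ further edges meet $Q$, so deleting its nodes lowers the excess by at most $4L+1$. Example 1 gives $R^+(Q)\ge2$. Applying the induction hypothesis to the largest core of the remainder settles this case.

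Otherwise, we contract $H$ to a graph of large degree, following an idea of Thomassen (1983). Let $H^\circ$ be the multigraph whose nodes are the branch nodes and whose edges are the threads. Its degrees lie between three and six, so it has at least $\operatorname{ex}(H)/2$ nodes. Each of its connected subgraphs with at most $L$ nodes has at most one cycle. In particular, every component has more than $L$ nodes.

Partition $H^\circ$ into connected clusters of between $r$ and $6r$ nodes. To do so, root a spanning tree of each component at a leaf. Repeatedly cut off a lowest rooted subtree with at least $r$ nodes, which has at most $5r$ nodes. Merge the final remainder into an adjacent cluster.

A cluster with $j$ nodes spans at most $j$ edges, so between $r$ and $36r$ edges leave it. Contract the clusters and discard their internal edges. In the result, a connected subgraph with at most seven nodes has at most one cycle, since $7\cdot6r=L$. Hence its cycles of length two, three or four are pairwise node-disjoint. Deleting one edge from each gives a graph $W$ as in Lemma 6, with at least $\operatorname{ex}(H)/(12r)$ nodes.

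Finally, we realize $W$ inside $H$. For each cluster, form a block from the threads of a spanning tree of that cluster. Represent each edge of $W$ by one edge of its thread, and add the two remaining segments of the thread to the blocks at their ends. Lemmas 5 and 6 give $R^+(H)\ge2^{\gamma\operatorname{ex}(H)/(12r)}$. □

Proposition 2(c) transfers both theorems to the sum-product algorithm.

**Corollary 2 (Sum-product).** *Every graph $G$ carries a ferromagnetic Ising model with at least $2^{c_0\tau(G)}$ attracting sum-product fixed points. For $m\ge m_0(\epsilon)$, it carries an $m$-state model with at least $m^{(1/2-\epsilon)\tau(G)}$ of them.*

## 5 Tightness on random regular graphs

Corollary 1 gives every $d$-regular graph an exponent close to $(d-2)/(2d-2)$ per node when $m$ is large. For large $d$, a random $d$-regular graph has $\tau$ close to $N$, so Proposition 1 allows about twice this exponent. We show that the lower bound is the correct one.

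A *colored graph* is a finite set with $d$ perfect matchings, labeled $1,\dots,d$; parallel edges are allowed. We write $s\cdot i$ for the partner of $s$ in matching $i$, and extend this notation to words. Covers inherit the colors. For even $N$, let $\mathbf G_N$ consist of $d$ independent uniform perfect matchings on $N$ nodes. We use two known facts, for fixed $d\ge3$.

- The probability that $\mathbf G_N$ is simple has a positive limit. Conditioned on being simple, $\mathbf G_N$ is contiguous to the uniform $d$-regular graph. That is, the same graph properties have probability tending to one in both models (Janson, 1995; Molloy et al., 1997).
- With probability tending to one, the uniform $d$-regular graph has no independent set larger than $(2\ln d/d)N$ (Bollobás, 1981).

The next lemma compares $\mathbf G_N$ with the covers of any colored graph that we choose. It rests on the standard first-moment formula involving the Bethe entropy; compare Bowen (2010), Vontobel (2013), and Backhausz and Szegedy (2018).

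**Lemma 7 (Comparison with covers).** *Fix a finite set of labels with symmetric relations $\sim_1,\dots,\sim_d$. For a colored graph $G$, let $Z(G)$ count the labelings $\lambda$ with $\lambda_s\sim_i\lambda_{s\cdot i}$ for all $s$ and $i$. Suppose that every finite cover $G'$ of some colored graph $G_0$ satisfies $Z(G')\le z^{|V(G')|}$. Then $\mathbb E\,Z(\mathbf G_N)\le N^{O(1)}z^N$.*

*Proof.* See Appendix C. □

**Theorem 3 (Regular graphs).** *Fix $d\ge3$ and $\epsilon>0$, and put $\alpha_d=(d-2)/(2d-2)$.*

*(a) For $m\ge m_0(d,\epsilon)$, every $d$-regular graph satisfies $A(G,m)\ge m^{(\alpha_d-\epsilon)N}$.*

*(b) For every fixed $m\ge2$, the uniform $d$-regular graph satisfies $A(G,m)\le m^{(\alpha_d+\epsilon)N}$ with probability tending to one as $N\to\infty$ through even values.*

*Proof.* Part (a) is Corollary 1 with $\operatorname{ex}(G)=(d-2)N/2$.

For part (b), consider the tree of *reduced* words in $1,\dots,d$, meaning words without equal adjacent letters. For each node $s$ of a colored graph, the map $w\mapsto s\cdot w$ identifies this tree with the universal cover of the component of $s$. Fix $j\ge1$. Let $\Pi$ be the path formed by the $dj+1$ prefixes of $(12\cdots d)^j$, and let $\partial\Pi$ be the set of its outside neighbors.

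A *rule* is a map $\rho:\mathcal X^{\partial\Pi}\to\mathcal X^\Pi$. The number $K$ of rules depends only on $d$, $j$ and $m$. A configuration *obeys* $\rho$ at $s$ if
$$(x_{s\cdot w})_{w\in\Pi}=\rho\big((x_{s\cdot w})_{w\in\partial\Pi}\big).$$
Consider any model on a simple colored graph. By the strict case of Lemma 1, the lift of a max-product assignment is the unique best labeling of $\Pi$ given its values on $\partial\Pi$. So there are rules $\rho_s$ that all assignments of the model obey.

Fix $k$. Let $Z(G)$ count the tuples $(\rho,\mathbf x^1,\dots,\mathbf x^k)$, where $\rho$ gives each node a rule and all $k$ configurations obey these rules. For simple $G$, we have shown that
$$A(G,m)^k\le Z(G).\tag{6}$$

This count has the form required by Lemma 7. Label $s$ by the function $w\mapsto(\rho_{s\cdot w},x^1_{s\cdot w},\dots,x^k_{s\cdot w})$ on reduced words of length at most $dj+1$. Allow as labels those functions in which all $k$ configurations obey the rule stored at the empty word. Put $\lambda\sim_i\lambda'$ if $\lambda(iw)=\lambda'(w)$ whenever both sides are defined, with $ii$ cancelled. This relation is symmetric. By induction on the length of $w$, a consistent labeling satisfies $\lambda_s(w)=\lambda_{s\cdot w}(\emptyset)$. Consistent labelings therefore correspond bijectively to the tuples counted by $Z$.

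We now choose $G_0$. The path $\Pi$ has $j$ edges of each color, so each color is missing at exactly $(d-2)j+1$ of its nodes. Add $(d-2)j+1$ new nodes, and for each color match them to the nodes that miss it. The new nodes form a fraction
$$a_j=\frac{(d-2)j+1}{(2d-2)j+2}$$
of $G_0$. In any cover $G'$ of $G_0$, the nodes above $\Pi$ split into copies of $\Pi$ whose outside neighbors all lie above new nodes. Given the rules, a configuration that obeys them is thus determined by its values above the new nodes. Hence $Z(G')\le(Km^{ka_j})^{|V(G')|}$.

By (6), Lemma 7 and Markov's inequality,
$$\Pr\big[\mathbf G_N\text{ is simple and }A(\mathbf G_N,m)>m^{(a_j+\epsilon/2)N}\big]\le N^{O(1)}\big(Km^{-k\epsilon/2}\big)^N.$$
Choose $j$ with $a_j\le\alpha_d+\epsilon/2$, and then $k$ with $m^{k\epsilon/2}>K$. The right side tends to zero, and contiguity completes the proof. □

**Corollary 3 (Optimal constant).** *Let $c_m$ be the largest constant such that $A(G,m)\ge m^{c_m\tau(G)}$ for all graphs. Then $c_0/2\le c_m\le1/2$ for every $m\ge2$, and $c_m\to1/2$ as $m\to\infty$.*

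*Proof.* By Theorems 1 and 2, it remains to show that $c_m\le1/2$. A pseudoforest is 3-colorable, so every graph has an independent set of size at least $(N-\tau)/3$. With probability tending to one, a random $d$-regular graph therefore has $\tau\ge(1-6\ln d/d)N$. By Theorem 3(b), it also has $A(G,m)\le m^{N/2}$. Let $d\to\infty$. □

## 6 Discussion

We have shown that tree-plus-cycle optimality determines the worst-case number of max-product assignments on every graph, up to a constant factor in the exponent. For large state spaces this factor tends to two, and grids and random regular graphs of large degree lie at the two extremes. Large girth separates the assignments in Hamming distance, but it does not make them few.

Our distributions are chosen adversarially. They fill an open set, and each assignment has an open basin of attraction, but we have not estimated the size of either. Nor have we optimized the constant $c_0$ or the threshold $m_0$.

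Two questions remain. Theorem 3(b) fixes $m$ and lets the graph grow. For a fixed graph and $m\to\infty$, we know in general only that the exponent lies between $\tau/2$ and $\tau$. It would also be interesting to know what replaces $\tau$ for the hypertree updates of Wainwright et al. (2002).

## A Proof of Proposition 2

**(a)** Changing each penalty by at most $\epsilon$ changes $C(\mathbf y)$ by at most $2N\epsilon|S(\mathbf y)|$.

**(b)** Moving a function of one variable from an edge penalty to a node penalty shifts the corresponding message by that function. It does not otherwise affect the updates, the pseudo-max-marginals or the costs. We may therefore assume that $\theta_s(x_s)=0$, and that $\theta_{st}(a,a')=0$ whenever $a=x_s$ or $a'=x_t$. The cost of a perturbation is then the sum of the penalties within $S(\mathbf y)$.

For a directed edge $t\to s$, take a copy of $s$ in $\widetilde G$ as root. Consider the branch consisting of the root and everything reached through its neighbor above $t$. Define
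$$h^*_{ts}(a)=\min_{\mathbf y}\big\{C(\mathbf y)-\theta_s(a)\big\},\tag{7}$$
over perturbations supported on this branch with state $a$ at the root. By (3), only perturbations of bounded size compete, so the minimum exists. Also $h^*_{ts}(x_s)=0$.

Splitting the branch at $t$ gives $\Phi(h^*)=h^*$. Moreover, $\theta_s(a)+\sum_th^*_{ts}(a)$ is the least cost of a perturbation with state $a$ at the root. It is zero for $a=x_s$ and at least $\delta$ otherwise. So $\mathbf x$ is the assignment of $h^*$.

Let $\mathcal U$ be the set of messages $h=h^*+\eta$ with $\eta_{ts}(x_s)=0$ and $\|\eta\|_\infty\le\delta/(2N)$. Unrolling the updates shows that $\Phi^n(h)_{ts}(a)$ is the minimum in (7) with the incoming terms $\eta$ added at the nodes of depth $n$. These terms vanish at unchanged nodes, and they total at most $\delta/2$ in absolute value at each changed node. So (3) holds for the modified cost, with $\delta/2$ in place of $\delta$.

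It follows that a minimizer has no changed component that misses the root. Comparison with the perturbation that changes nothing below the root shows that it changes at most $n_0=(2/\delta)\max_{s,a}\theta_s(a)$ nodes. For $n>n_0$, no minimizer of either problem reaches depth $n$. Hence $\Phi^n(h)=h^*$.

**(c)** In the coordinates $h=-\beta^{-1}\log M$, the sum-product update $\Phi_\beta$ is obtained by replacing $\min$ with $-\beta^{-1}\log\sum e^{-\beta(\cdot)}$. Normalize the messages by $h_{ts}(x_s)=0$, and fix $n>n_0$. Each entry of $\Phi_\beta^n(h)$ is a difference of two such soft minima, over labelings of a tree of depth $n$.

Only labelings with a changed node at depth $n$ depend on $h$. By part (b) and compactness, these exceed the minimum by a fixed positive amount throughout $\mathcal U$. As $\beta\to\infty$, the map $\Phi_\beta^n$ therefore tends uniformly to $h^*$ on $\mathcal U$, and its derivative tends uniformly to zero.

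For large $\beta$ it is a contraction of $\mathcal U$, with a unique fixed point $h_\beta\to h^*$. The point $\Phi_\beta(h_\beta)$ also tends to $h^*$ and is fixed by $\Phi_\beta^n$, so it equals $h_\beta$. Thus $h_\beta$ is an attracting fixed point of $\Phi_\beta$. □

## B Proof of Lemma 6

We fix a small $\pi_0\le1/2$, and then take $r$ large. Let the variables $\xi_v$ be independent, equal to $+1$ or $-1$ with probability $\pi_0/2$ each, and zero otherwise. Let $U=\{v:\xi_v\ne0\}$, and let $F$ be the set of edges between $U$ and its complement. For $u\in U$, put $\sigma_u=\xi_u$. For $w\notin U$, let $\sigma_w$ be the sign of $\sum_{v\in\Gamma(w)}\xi_v$, with ties broken by independent fair coins.

Given $w\notin U$, the margin of $w$ is $|\sum_{v\in\Gamma(w)}\xi_v|$. By the central limit theorem, it is below three with probability at most $\epsilon_r$, where $\epsilon_r\to0$ as $r\to\infty$.

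Now condition on $\xi_u=1$; the case $\xi_u=-1$ is symmetric. The margin of $u$ is $\sum_{w\in\Gamma(u)}Y_w$, where
$$Y_w=\mathbf 1[\xi_w=0]\,\operatorname{sign}(1+Z_w),\qquad Z_w=\sum_{v\in\Gamma(w)\setminus u}\xi_v.$$
Since the girth is at least five, the $Y_w$ are independent. By symmetry and the local limit theorem,
$$\mathbb E\,Y_w=(1-\pi_0)\Pr\big[Z_w\in\{0,1\}\big]\ge\frac{1-o(1)}{\sqrt{2\pi\cdot36r\pi_0}}.$$
For large $r$, the margin thus has mean at least $\frac1{16}\sqrt{r/\pi_0}$ and variance at most $36r$. By Chebyshev's inequality, it is below three with probability at most $10^4\pi_0$ once $r$ is large.

Put $\omega_v=\sigma_v$ if the margin of $v$ is below three, and $\omega_v=0$ otherwise. Let $\mathsf H$ denote entropy in bits. A variable in $\{0,\pm1\}$ that is nonzero with probability at most $t\le1/2$ has entropy at most
$$\phi(t)=t-t\log_2t-(1-t)\log_2(1-t).$$
Given $U$, the signs on $U$ are uniform. Therefore
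$$\mathsf H(\sigma\mid U,\omega)\ \ge\ \mathsf H(\sigma\mid U)-\sum_v\mathsf H\big(\omega_v\mid\mathbf 1[v\in U]\big)\ \ge\ k\big[\pi_0-\pi_0\,\phi(10^4\pi_0)-\phi(\epsilon_r)\big].$$
Choose $\pi_0$ so small that $\phi(10^4\pi_0)\le1/4$, and then $r$ so large that $\phi(\epsilon_r)\le\pi_0/4$. Some value of $(U,\omega)$ is then compatible with at least $2^{\pi_0k/2}$ vectors $\sigma$. This value determines $F$. Pin each node with $\omega_v\ne0$ to the sign $\omega_v$. All of these vectors are now admissible, so we may take $\gamma=\pi_0/2$. □

## C Proof of Lemma 7

The *type* of a labeling records the empirical distribution $\mu$ of $\lambda_s$, and for each $i$ the empirical distribution $\mu_i$ of $(\lambda_s,\lambda_{s\cdot i})$. Each $\mu_i$ is symmetric with marginals $\mu$. The labeling is counted by $Z$ exactly when each $\mu_i$ is supported on $\sim_i$. There are $N^{O(1)}$ such types; fix one that occurs. With entropy now in nats, put
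$$f=\tfrac12\sum_i\mathsf H(\mu_i)-(d-1)\mathsf H(\mu).$$

All the estimates below follow from Stirling's formula, and hold up to factors $e^{O(\log N)}$ uniformly in the type. There are $e^{N\mathsf H(\mu)}$ labelings with distribution $\mu$. Write $n_a=N\mu(a)$ and $n_{aa'}=N\mu_i(a,a')$. For a fixed labeling, a uniform perfect matching produces $\mu_i$ with probability
$$\frac{\prod_an_a!\ \prod_{a<a'}n_{aa'}!\ \prod_a(n_{aa}-1)!!}{(N-1)!!\ \prod_{a,a'}n_{aa'}!}\ \approx\ e^{N[\mathsf H(\mu_i)/2-\mathsf H(\mu)]}.$$
So the type contributes $e^{Nf}$ to $\mathbb E\,Z(\mathbf G_N)$.

Let $G_0$ have $n$ nodes. Form a random $N$-fold cover of $G_0$ by placing an independent uniform bijection above each edge. Count the labelings that have distribution $\mu$ above every node and $\mu_i$ above every edge of color $i$. Given the labels above its two ends, a bijection produces $\mu_i$ with probability
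$$\frac{\big(\prod_an_a!\big)^2}{N!\,\prod_{a,a'}n_{aa'}!}\ \approx\ e^{N[\mathsf H(\mu_i)-2\mathsf H(\mu)]}.$$
There are $n/2$ edges of each color, so the expected count is $e^{nNf}$. All of these labelings are counted by $Z$, so the expected count is at most $z^{nN}$. Hence $e^{Nf}\le N^{O(1)}z^N$. Summing over the types proves the lemma. □
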